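\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_2}
\newcommand{\normop}[1]{\left\lVert#1\right\rVert_{\textup{op}}}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
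\newcommand{\tO}{\widetilde{O}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\Slice}{\mathsf{Slice}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Partition}{\mathsf{Partition}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\Decode}{\mathsf{ListDecode}}

\title{List-Decodable Mean Estimation by Random Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable mean estimation, an $\alpha$ fraction of $n$ points in $\R^d$ comes from a distribution with covariance at most the identity, and the other points are arbitrary. Diakonikolas, Kane, Kongsgaard, Li, and Tian showed how to find $O(1/\alpha)$ candidates, one within the optimal distance $O(1/\sqrt\alpha)$ of the mean, in time $\tO(nd/\alpha+\alpha^{-6})$. We give a short, elementary proof of their theorem. The proof also improves the runtime to $\tO(nd)$ for every $\alpha$.

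Our algorithm repeatedly cuts the dataset by random hyperplanes, and reports means of large pieces. The key observation concerns a single cut. If its position has density proportional to its distance from the empirical mean, then the expected fraction of inliers lost is paid for by the expected decrease in the square root of the piece's size. This one-dimensional inequality, combined with a known way of choosing directions, removes the need for weights, PCA, and matrix multiplicative weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

When most of a dataset is adversarial, no single estimate of the inliers' mean can be trusted: the adversary can plant translated copies of the inliers. List-decodable learning \cite{BBV08,CSV17} therefore asks for a few estimates, one of which is accurate. For an inlier fraction $\alpha$ and covariance at most $\sigma^2\id$, the statistical limits are understood. The best possible sample size, list size, and error are of order $d/\alpha$, $1/\alpha$, and $\sigma/\sqrt\alpha$ \cite{CSV17,DKS18}.

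Diakonikolas, Kane, Kongsgaard, Li, and Tian \cite{DKKLT21} attained all three in time $\tO(nd/\alpha+\alpha^{-6})$.\footnote{We write $\tO$ to suppress factors polylogarithmic in $n$, $d$, and the inverse failure probability.} Their proof starts from an elegant but slower filter, $\mathsf{SIFT}$, and most of its length goes into accelerating that filter. The acceleration needs a regret bound for matrix multiplicative weights in the Ky Fan norm, Hessians of spectral functions, a new analysis of approximate PCA, and several nested loops with separate progress measures. A later algorithm of the same authors \cite{DKKLT22} is faster and avoids PCA, but it loses the optimal error and has an intricate one-dimensional subroutine. This leaves the following question.
\[\text{\emph{Is there an elementary route to the optimal error at this speed?}}\]

\subsection{Our results}

We give such a route. It proves the main theorem of \cite{DKKLT21} with a smaller runtime.

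\begin{theorem}[informal, cf.\ Theorem~\ref{thm:main} and Corollary~\ref{cor:iid}]\label{thm:informal}
Let $\alpha\in(0,\frac12]$ and $n\ge d/\alpha$. Suppose that an $\alpha$ fraction of $n$ points in $\R^d$ are independent samples from a distribution with mean $\mu^*$ and covariance at most $\sigma^2\id$. Given the points, $\alpha$, and $\sigma$, one can compute in time $\tO(nd)$ a list of $O(1/\alpha)$ vectors which, with high probability, contains one within distance $O(\sigma/\sqrt\alpha)$ of $\mu^*$.
\end{theorem}

The formal statement, Theorem~\ref{thm:main}, implies the formal statement in \cite[Theorem 4]{DKKLT21}, including its list size $2/\alpha$ and its logarithmic factors. It uses the same deterministic second moment condition, and does not need the second, independent sample used there. To our knowledge, the optimal error was not previously attained in nearly-linear time for all $\alpha$.

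The proof of Theorem~\ref{thm:main} uses only the spectral theorem and textbook scalar inequalities. As in \cite{DKKLT21}, we quote a result of \cite{CSV17} to show that independent samples satisfy the deterministic condition. That result plays no part in the design or analysis of the algorithm. We have not optimized constants.

\subsection{Related work}

The first polynomial-time algorithm for the problem \cite{CSV17} used semidefinite programming. It also used random partitions that tend to keep the inliers together, in the form of padded decompositions. Cherapanamjeri, Mohanty, and Yau \cite{CMY20} reached the optimal error in time $\tO(nd)\cdot\mathrm{poly}(1/\alpha)$.

The closest work to ours is on \emph{multifilters} \cite{DKS18,DKK20,DKKLT22}. A multifilter inspects a one-dimensional projection, and then either removes outliers or branches into two overlapping subsets. Its analysis must show that one of these moves is available, and that the overlaps do not make the search tree too large. The main result of \cite{DKKLT22} is a multifilter with error $O(\sigma\log(1/\alpha)/\sqrt\alpha)$ and runtime $O(n^{1+\epsilon_0}d)$, for any fixed $\epsilon_0>0$. We take our choice of directions from that paper. Applying a power of the covariance to Gaussian vectors, and tracking a Schatten norm through a trace inequality of \cite{JLT20}, is their argument. Section~\ref{sec:fast} proves the version we need in full.

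Our contribution is the one-dimensional step in Section~\ref{sec:cut}, which replaces both moves of the multifilter by one cut without overlap. Its ingredients have precedents. Random thresholds are used for filtering when outliers are a minority \cite{DKKLMS17,DK19}. Cuts with density proportional to the distance from a center, and the corresponding signed-square map, appear in explainable $k$-means clustering \cite{MS21,GJPS21}. The square root in our potential was suggested by the ``saturation'' invariant of \cite{DKKLT21}. Finally, our list reduction is a variant of the greedy procedures in \cite{DKK20,DKKLT21}.

\subsection{Technical overview}

Take $\sigma=1$, and let $S$ be the set of inliers. For a subset $C$ of the data, let $\mm(C)$ be its covariance multiplied by its mass $\beta=|C|/n$. If $C$ contains most of $S$ and $\normop{\mm(C)}=O(1)$, then the mean of $C$ is within $O(1/\sqrt\alpha)$ of $\mu^*$. We therefore seek a partition in which every piece has $\normop{\mm(C)}=O(1)$ and some piece contains most of $S$.

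\paragraph{One random cut.} Suppose that $u^\top\mm(C)u>K$ for a unit vector $u$ and a large constant $K$. Project $C$ onto $u$, center it at its mean, and cut at a position $t$ drawn with density proportional to $|t|$. Say $\mu^*$ projects to $z$, and follow the side containing $z$. Up to a common normalization and constant factors, in expectation,
\[\text{the fraction of $S$ lost is at most } 1+|z|,\qquad\text{while }\sqrt\beta\text{ drops by at least }\frac{K}{\sqrt\beta}+\sqrt\beta\,z^2.\]
By the AM--GM inequality, the second quantity exceeds the first by a factor $\Omega(\sqrt K)$, whatever $z$ is. Since $\sqrt\beta$ can drop by at most $1$ in total, any number of cuts loses only an $O(1/\sqrt K)$ fraction of $S$ in expectation.

\paragraph{Choosing the directions.} We may now cut freely in any direction of large variance. Following \cite{DKKLT22}, we use the directions $\mm(C)^pg$, where $g$ is Gaussian and $p=O(\log d)$. Each round then halves a trace potential, up to an additive term, so polylogarithmically many rounds suffice. The pieces are disjoint, so a round costs $\tO(nd)$ however many pieces there are.

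\paragraph{Boosting the success probability.} One partition keeps most of $S$ together with constant probability. We draw several, and keep pieces that substantially overlap many others.

\section{Preliminaries}\label{sec:prelims}

This section fixes notation, records three elementary facts, and states the condition on the data.

\subsection{Notation}

The data are $X_1,\dots,X_n\in\R^d$, indexed by $T=\{1,\dots,n\}$, with $n\ge2$. A \emph{cluster} is a nonempty subset $C\subseteq T$. Its mean and unnormalized covariance are
\[\mu(C):=\frac1{|C|}\sum_{i\in C}X_i,\qquad \mm(C):=\frac1n\sum_{i\in C}(X_i-\mu(C))(X_i-\mu(C))^\top.\]
Note that the second denominator is $n$. Expanding the products gives
\begin{equation}\label{eq:pairs}
\mm(C)=\frac1{2n|C|}\sum_{i,j\in C}(X_i-X_j)(X_i-X_j)^\top.
\end{equation}
We write $\preceq$ for the Loewner order, $\normop{\cdot}$ for the operator norm, and $e_1,\dots,e_d$ for the standard basis. The zeroth power of a matrix is $\id$. Runtimes count operations on real numbers, including draws of uniform and Gaussian variables. Throughout,
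\[K:=10^4.\]

\subsection{Useful facts}

\begin{fact}\label{fact:shift}
Let $D\subseteq C$ be clusters, let $y\in\R^d$, and put $\ma=\frac1n\sum_{i\in C}(X_i-y)(X_i-y)^\top$. Then
\[\mm(D)\preceq\ma\qquad\text{and}\qquad\norm{\mu(D)-y}^2\le\frac n{|D|}\normop{\ma}.\]
In particular, these bounds hold with $y=\mu(C)$ and $\ma=\mm(C)$.
\end{fact}
\begin{proof}
Dropping the terms outside $D$ gives $\ma\succeq\mm(D)+\frac{|D|}n(\mu(D)-y)(\mu(D)-y)^\top$. Both summands are positive semidefinite.
\end{proof}

\begin{fact}[cf.\ \cite{JLT20}]\label{fact:trace}
If $\mathbf 0\preceq\ma\preceq\mb$ and $r\ge0$ is an integer, then $\Tr(\ma^{r+1})\le\Tr(\ma\mb^r)$.
\end{fact}
\begin{proof}
Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\ma$, with eigenvalues $\lambda_j$. Jensen's inequality in an eigenbasis of $\mb$ gives $u_j^\top\mb^ru_j\ge(u_j^\top\mb u_j)^r\ge\lambda_j^r$. Multiply by $\lambda_j$ and sum over $j$.
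\end{proof}

\begin{fact}\label{fact:jl}
Fix $y\in\R^d$ and draw $g_1,\dots,g_\ell\sim\mathcal N(0,\id)$ independently. With probability at least $1-2e^{-\ell/12}$,
\[\frac12\norm y^2\le\frac1\ell\sum_{s=1}^\ell\inprod{g_s}y^2\le2\norm y^2.\]
\end{fact}
\begin{proof}
The sum is $\norm y^2$ times a $\chi^2_\ell$ variable. The Chernoff bound for the tail of $\chi^2_\ell$ beyond $a\ell$ is $(ae^{1-a})^{\ell/2}$, which is at most $e^{-\ell/12}$ for $a=\frac12$ and for $a=2$.
\end{proof}

\subsection{List-decodable mean estimation}

We analyze the algorithm on a fixed dataset satisfying the following condition. The algorithm is given $\alpha\in(0,\frac12]$, but not $S$ or $\mu^*$.

\begin{assumption}\label{assume}
Some $S\subseteq T$ with $|S|\ge\alpha n$ satisfies $\frac1{|S|}\sum_{i\in S}(X_i-\mu^*)(X_i-\mu^*)^\top\preceq\id$.
\end{assumption}

This is Assumption 1 of \cite{DKKLT21}, without the restriction $\alpha n=\Theta(d)$. The next result connects it to independent samples, and is used only in Corollary~\ref{cor:iid}.

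\begin{proposition}[{\cite[Proposition 1.1]{CSV17}}]\label{prop:csv}
Let $Y_1,\dots,Y_m$, with $m\ge d$, be independent samples from a distribution on $\R^d$ with mean $\mu^*$ and covariance at most $\sigma^2\id$. With probability at least $1-e^{-m/64}$, some set $I$ of at least $m/2$ indices satisfies $\frac1{|I|}\sum_{i\in I}(Y_i-\mu^*)(Y_i-\mu^*)^\top\preceq24\sigma^2\id$.
\end{proposition}

Sections~\ref{sec:cut} and~\ref{sec:fast} each secure one of the following properties.

\begin{definition}[Good and bounded clusters]
A cluster $C$ is \emph{good} if $|C\cap S|\ge\frac34|S|$. It is \emph{bounded} if $\normop{\mm(C)}\le16K$.
\end{definition}

\section{Cutting in one dimension: $\Cut$}\label{sec:cut}

We analyze a single cut in Section~\ref{ssec:one}, and arbitrary sequences of cuts in Section~\ref{ssec:many}.

\subsection{Analysis of $\Cut$}\label{ssec:one}

Let $\phi(t):=t|t|$. This function is strictly increasing, and for all $a,b\in\R$,
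\begin{equation}\label{eq:phi}
\tfrac12(a-b)^2\le|\phi(a)-\phi(b)|\le(a-b)^2+2|b|\,|a-b|.
\end{equation}
Indeed, the middle term equals $|a-b|(|a|+|b|)$ if $ab\ge0$, and equals $a^2+b^2$ otherwise. In both cases it lies between $\frac12(a-b)^2$ and $|a-b|(|a|+|b|)$, and $|a|+|b|\le|a-b|+2|b|$.

\begin{algorithm}[H]
\caption{$\Cut(C,v)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a cluster $C$ and a vector $v$ with $v^\top\mm(C)v>K\norm v^2$
\STATE $u\gets v/\norm v$, and $z_i\gets\inprod u{X_i-\mu(C)}$ for $i\in C$
\STATE Draw $\theta$ uniformly from $[\phi(z_{\min}),\phi(z_{\max}))$, where $z_{\min}=\min_iz_i$ and $z_{\max}=\max_iz_i$
\RETURN $C_-=\{i\in C:\phi(z_i)\le\theta\}$ and $C_+=\{i\in C:\phi(z_i)>\theta\}$
\end{algorithmic}
\end{algorithm}

The centering and the input condition give
\begin{equation}\label{eq:moments}
\sum_{i\in C}z_i=0,\qquad\frac1n\sum_{i\in C}z_i^2>K.
\end{equation}
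Hence $z_{\min}<z_{\max}$, and both outputs are nonempty. We measure a cluster by the potential
\[\Phi(C):=\frac{|C\cap S|}{|S|}-\frac1{24}\sqrt{\frac{|C|}n}.\]

\begin{lemma}\label{lem:cut}
Under Assumption~\ref{assume}, the output of $\Cut(C,v)$ satisfies $\E\max\{\Phi(C_-),\Phi(C_+)\}\ge\Phi(C)$.
\end{lemma}
\begin{proof}
Let $z$ be the point of $[z_{\min},z_{\max}]$ nearest to $\inprod u{\mu^*-\mu(C)}$. Let $C'$ be the side on which $z$ falls: $C'=C_-$ if $\phi(z)\le\theta$, and $C'=C_+$ otherwise. We show that $\E\,\Phi(C')\ge\Phi(C)$. Put $W=\phi(z_{\max})-\phi(z_{\min})$. For every $i\in C$,
\[\Pr[i\notin C']=\frac{|\phi(z_i)-\phi(z)|}W.\]

\emph{Loss of inliers.} The choice of $z$ gives $|z_i-z|\le|\inprod u{X_i-\mu^*}|$ for $i\in C$. Thus Assumption~\ref{assume} implies $\sum_{i\in C\cap S}(z_i-z)^2\le|S|$, and then Cauchy--Schwarz implies $\sum_{i\in C\cap S}|z_i-z|\le|S|$. By the upper bound in \eqref{eq:phi},
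\begin{equation}\label{eq:loss}
\E\left[\frac{|C\cap S|-|C'\cap S|}{|S|}\right]\le\frac{1+2|z|}W.
\end{equation}

\emph{Loss of mass.} Put $\beta=|C|/n$ and $\beta'=|C'|/n$. By the lower bound in \eqref{eq:phi}, and then \eqref{eq:moments},
\[\E[\beta-\beta']\ge\frac1{2Wn}\sum_{i\in C}(z_i-z)^2\ge\frac{K+\beta z^2}{2W}.\]
Since $\sqrt\beta-\sqrt{\beta'}\ge(\beta-\beta')/(2\sqrt\beta)$, we obtain
\begin{equation}\label{eq:gain}
\E\left[\sqrt\beta-\sqrt{\beta'}\right]\ge\frac Q{4W},\qquad\text{where }Q:=\frac K{\sqrt\beta}+\sqrt\beta\,z^2.
\end{equation}

\emph{Comparison.} We have $Q\ge K=10^4$ because $\beta\le1$, and $Q\ge2\sqrt K|z|=200|z|$ by AM--GM. Therefore
\[1+2|z|\le(10^{-4}+10^{-2})\,Q\le\frac Q{96}.\]
So the expectation in \eqref{eq:loss} is at most $\frac1{24}$ times the expectation in \eqref{eq:gain}. This says that $\E\,\Phi(C')\ge\Phi(C)$.
\end{proof}

\subsection{Sequences of cuts}\label{ssec:many}

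A \emph{cutting process} starts from the partition $\{T\}$. At each step it either stops, or chooses a current cluster $C$ and a vector $v$ with $v^\top\mm(C)v>K\norm v^2$ and replaces $C$ by the two outputs of $\Cut(C,v)$. The choices may be random and may depend on the past, but each threshold $\theta$ is drawn afresh.

\begin{corollary}\label{cor:good}
Under Assumption~\ref{assume}, the final partition of any cutting process contains a good cluster with probability at least $\frac56$.
\end{corollary}
\begin{proof}
Each cut adds one cluster, so there are at most $n-1$ cuts. Let $F_j$ be the largest value of $\Phi$ on a cluster after $j$ steps, where the partition stays fixed once the process stops. Condition on everything before the $j$th threshold is drawn, and fix a cluster attaining $F_{j-1}$. If this cluster is not cut at step $j$, then $F_j\ge F_{j-1}$. If it is cut, then the conditional expectation of $F_j$ is at least $F_{j-1}$ by Lemma~\ref{lem:cut}. Hence $\E F_{n-1}\ge F_0=\frac{23}{24}$.

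Let $Z=1-\max_C|C\cap S|/|S|$, with the maximum taken over the final partition. Then $0\le Z\le1-F_{n-1}$, so $\E Z\le\frac1{24}$. Markov's inequality gives $\Pr[Z>\frac14]\le\frac16$.
\end{proof}

All the cuts along one direction can be made for the price of a single sort. Let $\Slice(C,v)$ be the following procedure: start from $\{C\}$, and while some piece $D$ has $v^\top\mm(D)v>K\norm v^2$, replace it by the outputs of $\Cut(D,v)$. It returns the resulting partition of $C$.

\begin{lemma}\label{lem:slice}
$\Slice(C,v)$ can be implemented in time $O(|C|(d+\log n))$.
\end{lemma}
\begin{proof}
If $v=0$, no cut is made. Otherwise, compute and sort the numbers $\inprod v{X_i}/\norm v$ for $i\in C$, and store the prefix sums of these numbers and of their squares. Every piece $D$ is an interval in the sorted order, which we represent by its endpoints. Its projected mean, its extreme values, and $v^\top\mm(D)v/\norm v^2$ are then available in constant time. Each of the at most $|C|-1$ cuts takes one binary search.
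\end{proof}

\section{Fast partitioning in $d$ dimensions}\label{sec:fast}

We now give a cutting process that quickly makes every cluster bounded, using the potential method of \cite{DKKLT22}. Section~\ref{ssec:refine} treats one round, and Section~\ref{ssec:partition} iterates it. Nothing in this section depends on Assumption~\ref{assume}.

\subsection{Analysis of $\Refine$}\label{ssec:refine}

\begin{algorithm}[H]
\caption{$\Refine(C,p,\ell)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a cluster $C$ and integers $p\ge0$, $\ell\ge1$
\STATE Draw $g_1,\dots,g_\ell\sim\mathcal N(0,\id)$ independently, and set $v_s\gets\mm(C)^pg_s$ for each $s$
\STATE $\cQ\gets\{C\}$
\FOR{$s=1,\dots,\ell$}
\STATE $\cQ\gets\bigcup_{D\in\cQ}\Slice(D,v_s)$
\ENDFOR
\RETURN $\cQ$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
With probability at least $1-2(|C|^2+d)e^{-\ell/12}$, every cluster $D$ returned by $\Refine(C,p,\ell)$ satisfies
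\begin{equation}\label{eq:round}
\Tr\left(\mm(D)^{2p+1}\right)\le4K\,\Tr\left(\mm(C)^{2p}\right).
\end{equation}
The runtime is $O(\ell|C|((p+1)d+\log n))$.
\end{lemma}
\begin{proof}
\emph{Correctness.} Put $\mb=\mm(C)^p$. With the stated probability, the bounds of Fact~\ref{fact:jl} hold for all the vectors $\mb(X_i-X_j)$ with $i,j\in C$, and for $\mb e_1,\dots,\mb e_d$. Assume they do. Since $\inprod{g_s}{\mb y}=\inprod{v_s}y$, summing these bounds and using \eqref{eq:pairs} gives, simultaneously for all clusters $D\subseteq C$,
\[\Tr\left(\mm(D)\mb^2\right)\le\frac2\ell\sum_{s=1}^\ell v_s^\top\mm(D)v_s\qquad\text{and}\qquad\frac1\ell\sum_{s=1}^\ell\norm{v_s}^2\le2\Tr(\mb^2).\]
Let $D$ be a returned cluster. For each $s$, it lies inside a piece produced by slicing along $v_s$. Hence $v_s^\top\mm(D)v_s\le K\norm{v_s}^2$ by Fact~\ref{fact:shift}. The two displayed bounds now yield $\Tr(\mm(D)\mb^2)\le4K\Tr(\mb^2)$. Finally, $\mm(D)\preceq\mm(C)$, so Fact~\ref{fact:trace} with $r=2p$ gives \eqref{eq:round}.

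\emph{Complexity.} A product of $\mm(C)$ with a vector takes time $O(|C|d)$ directly from the definition, without forming the matrix. We need $p\ell$ such products. Each pass through the loop slices disjoint subsets of $C$, so it takes time $O(|C|(d+\log n))$ by Lemma~\ref{lem:slice}.
\end{proof}

\subsection{Analysis of $\Partition$}\label{ssec:partition}

The first round below uses the exponent $0$. This makes the number of later rounds independent of the diameter of the data.

\begin{algorithm}[H]
\caption{$\Partition(T,\delta)$}
\begin{algorithmic}[1]
\STATE $p\gets\lceil\log_2(d+1)\rceil$, \ $q\gets2p+1$, \ $N\gets q^2$, \ $\ell\gets\lceil12\ln(2(N+1)n(n+d)/\delta)\rceil$
\STATE $\cP_0\gets\Refine(T,0,\ell)$
\FOR{$t=1,\dots,N$}
\STATE $\cP_t\gets\bigcup_{C\in\cP_{t-1}}\Refine(C,p,\ell)$
\ENDFOR
\RETURN $\cP_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:partition}
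For $\delta\in(0,1)$, $\Partition(T,\delta)$ is a cutting process, and with probability at least $1-\delta$ every cluster it returns is bounded. The runtime is $O(nd\log^3(nd)\log(nd/\delta))$.
\end{proposition}
\begin{proof}
\emph{Correctness.} The partition changes only through calls to $\Cut$, so this is a cutting process. Any partition of $T$ has $\sum_C(|C|^2+d)\le n(n+d)$. Apply Lemma~\ref{lem:refine} in each of the $N+1$ rounds, conditionally on the earlier rounds. By a union bound and the choice of $\ell$, its conclusion holds in every call with probability at least $1-\delta$. Assume this, and define
\[\Psi(C):=\Tr\left[\left(\frac{\mm(C)}{8K}\right)^q\right].\]
For $C\in\cP_0$, \eqref{eq:round} with exponent $0$ reads $\Tr\mm(C)\le4Kd$. Thus $\Psi(C)\le(d/2)^q\le2^N$, as $d\le2^q$. If $D\in\cP_t$ comes from $C\in\cP_{t-1}$, dividing \eqref{eq:round} by $(8K)^q$ gives
\[\Psi(D)\le\frac12\Tr\left[\left(\frac{\mm(C)}{8K}\right)^{q-1}\right]\le\frac{\Psi(C)+d}2,\]
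because $x^{q-1}\le x^q+1$ for $x\ge0$. By induction, $\Psi\le d+2^{N-t}$ on $\cP_t$. Every $C\in\cP_N$ therefore has $\Psi(C)\le d+1\le2^q$, which implies $\normop{\mm(C)}\le16K$.

\emph{Complexity.} The cluster sizes in a round sum to $n$. By Lemma~\ref{lem:refine}, the total time is $O(N\ell n(pd+\log n))$, which is within the stated bound.
\end{proof}

\section{Cleanup}\label{sec:cleanup}

The means of the large clusters of one partition already solve the problem with constant probability. Section~\ref{ssec:merge} combines several partitions while keeping the list short, and Section~\ref{ssec:main} deduces the main theorem.

\subsection{Merging candidate means}\label{ssec:merge}

Call clusters $C$ and $D$ \emph{neighbors} if $|C\cap D|\ge\alpha n/2$. We allow $C=D$. Equal clusters from different partitions are counted separately.

\begin{algorithm}[H]
\caption{$\Merge(\cP^{(1)},\dots,\cP^{(R)},\alpha)$}
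\begin{algorithmic}[1]
\STATE $\cF\gets$ all clusters of size at least $\frac34\alpha n$ in the partitions $\cP^{(1)},\dots,\cP^{(R)}$ of $T$, initially unmarked
\STATE $L\gets\emptyset$
\FOR{$C\in\cF$, marked or not, in any order}
\IF{$C$ has at least $2R/3$ unmarked neighbors in $\cF$}
\STATE Add $\mu(C)$ to $L$, and mark all neighbors of $C$ in $\cF$
\ENDIF
\ENDFOR
\RETURN $L$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:merge}
$\Merge$ returns at most $2/\alpha$ vectors, in time $O(Rnd+R^2n\log n)$. Suppose that Assumption~\ref{assume} holds, that all input clusters are bounded, and that at least $2R/3$ of the partitions contain a good cluster. Then $\min_{\mu\in L}\norm{\mu-\mu^*}\le1700/\sqrt\alpha$.
\end{lemma}
\begin{proof}
\emph{List size.} We have $|\cF|\le4R/(3\alpha)$, and each addition to $L$ marks at least $2R/3$ new clusters.

\emph{Correctness.} Good clusters belong to $\cF$. Any two share at least $|S|/2$ points, so they are neighbors. When the loop reaches a good cluster, either some good cluster is already marked, or the test succeeds and all good clusters become marked. In both cases, some good cluster $G$ has a neighbor $C$ with $\mu(C)\in L$. Consider the sequence
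\[\mu(C),\quad\mu(C\cap G),\quad\mu(G),\quad\mu(G\cap S),\quad\mu^*.\]
The clusters $C$ and $G$ are bounded, and both intersections have size at least $\alpha n/2$. By Fact~\ref{fact:shift}, each of the first three steps has length at most $\sqrt{32K/\alpha}$. For the last step, apply Fact~\ref{fact:shift} to $G\cap S\subseteq S$ with $y=\mu^*$. By Assumption~\ref{assume}, its length is at most $\sqrt{|S|/|G\cap S|}\le\sqrt{4/3}$. Altogether,
\[\norm{\mu(C)-\mu^*}\le3\sqrt{32K/\alpha}+\sqrt{4/3}\le1700/\sqrt\alpha.\]

\emph{Complexity.} For each pair of partitions, label every point by its two clusters and sort the $n$ labels. This lists all nonempty intersections with their sizes, and hence all of the at most $R^2n$ neighbor pairs, in time $O(R^2n\log n)$. The loop examines each neighbor pair $O(1)$ times. Computing the means takes time $O(Rnd)$.
\end{proof}

\subsection{Putting it all together}\label{ssec:main}

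\begin{algorithm}[H]
\caption{$\Decode(T,\alpha,\delta)$}
\begin{algorithmic}[1]
\STATE $R\gets\lceil18\ln(2/\delta)\rceil$
\STATE $\cP^{(r)}\gets\Partition(T,\frac\delta{2R})$, independently for $r=1,\dots,R$
\RETURN $\Merge(\cP^{(1)},\dots,\cP^{(R)},\alpha)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and suppose that Assumption~\ref{assume} holds. Then $\Decode(T,\alpha,\delta)$ returns a list $L$ with $|L|\le2/\alpha$ such that, with probability at least $1-\delta$,
\[\min_{\mu\in L}\norm{\mu-\mu^*}\le\frac{1700}{\sqrt\alpha}.\]
It runs in time
\[O\left(nd\log^3(nd)\log^2\left(\frac{nd}\delta\right)\right).\]
\end{theorem}
\begin{proof}
\emph{Correctness.} By Proposition~\ref{prop:partition}, all clusters in all $R$ partitions are bounded, except with probability $\delta/2$. By Corollary~\ref{cor:good}, each partition independently contains a good cluster with probability at least $\frac56$. By Hoeffding's inequality, the probability that fewer than $2R/3$ of them do is at most $e^{-2R/36}\le\delta/2$. Outside these two failure events, Lemma~\ref{lem:merge} gives the error bound. Its bound on $|L|$ always holds.

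\emph{Complexity.} We make $R=O(\log(2/\delta))$ calls to $\Partition$, each costing $O(nd\log^3(nd)\log(nd/\delta))$. The cost of $\Merge$ also fits within the stated bound.
\end{proof}

Theorem 4 of \cite{DKKLT21} is stated for $n=\Theta(d/\alpha)$ and $1/\alpha=o(d)$. In that range $\log n=O(\log d)$, and our runtime is $O(nd\log^3(d)\log^2(d/\delta))$. This is within the bound proved there,
\[O\left(\frac{nd}\alpha\log^2(d)\log^3\left(\frac d\delta\right)\log\left(\frac1\alpha\right)+\frac1{\alpha^6}\log^4\left(\frac d\delta\right)\right).\]
We finish with the precise form of Theorem~\ref{thm:informal}.

\begin{corollary}\label{cor:iid}
Suppose that at least $\alpha n\ge d$ of the points are independent samples from a distribution with mean $\mu^*$ and covariance at most $\sigma^2\id$, where $\sigma>0$. The other points may depend arbitrarily on these samples. Given $\alpha$, $\sigma$, and $\delta$, one can compute, in the time stated in Theorem~\ref{thm:main}, a list of at most $4/\alpha$ vectors. With probability at least $1-\delta-e^{-\alpha n/64}$, one of them is within distance $O(\sigma/\sqrt\alpha)$ of $\mu^*$.
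\end{corollary}
\begin{proof}
Divide all points by $\sqrt{24}\,\sigma$. By Proposition~\ref{prop:csv}, except with probability $e^{-\alpha n/64}$, Assumption~\ref{assume} holds for the rescaled points and mean, with $\alpha/2$ in place of $\alpha$. Run $\Decode(T,\alpha/2,\delta)$ and undo the scaling.
\end{proof}

\end{document}
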